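\documentclass[final,10pt,times,authoryear]{elsarticle}
\usepackage{amsmath,amsthm,amssymb,booktabs,algorithm,algpseudocode}
\usepackage[utf8]{inputenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\mat}[1]{\mathsf{#1}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\SO}{\widetilde{O}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\Left}{Left}
\DeclareMathOperator{\RRP}{RRP}
\DeclareMathOperator{\CRP}{CRP}

\begin{document}

\begin{frontmatter}
\title{Faster construction and arithmetic for Bruhat generators\\ of quasiseparable matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An $n\times n$ matrix is quasiseparable of order $s$ when $s$ is the largest rank of
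a block lying strictly on one side of its diagonal. Pernet and Storjohann compute
this order, together with a Bruhat generator of size $O(ns)$, in
$O(n^2s^{\omega-2})$ operations, where $\omega>2$ is a feasible exponent for matrix
multiplication. We show that the generator can be read from $O(n/s)$ independent
eliminations of dimension $O(s)$. For a matrix $\mat M$ with $|\mat M|$ non-zero
entries and unknown order, this gives a Monte Carlo construction using an expected
$O(|\mat M|+ns^{\omega-1})$ field and word operations, over any field. If a bound
$t\geq s$ is supplied, a deterministic construction takes $|\mat M|+nt^{\omega-1}$
operations up to logarithmic factors. We also add, multiply and invert matrices in
Bruhat representation deterministically in $O(ns^{\omega-1})$ operations, the inversion
requiring only non-singularity. The bound for the product was left open by Pernet
and Storjohann. Lastly, over an infinite field, we prove that any algebraic
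construction of a Bruhat generator needs $\Omega(ns^{\omega_\K-1})$ operations in the
worst case, where $\omega_\K$ is the infimum of the feasible exponents.
\end{abstract}
\end{frontmatter}

\section{Introduction}

We study exact computations with matrices whose off-diagonal blocks have low rank.
Band matrices and their inverses are the basic examples. The following definition
is due to~\cite{EiGo99}.

\begin{definition}
The quasiseparable orders of an $n\times n$ matrix $\mat M$ over a field $\K$ are
\[
r_L=\max_{1\le k<n}\rank(\mat M_{k+1..n,1..k}),\qquad
r_U=\max_{1\le k<n}\rank(\mat M_{1..k,k+1..n}).
\]
We call $s=\max(r_L,r_U)$ the order of $\mat M$.
\end{definition}

Such a matrix has descriptions of size $O(ns)$, called generators. A generator is
as large as $n/s$ dense matrices of dimension $s$. The natural target for the cost
of computing with it is therefore $O(ns^{\omega-1})$, plus the time needed to read
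the input.

\paragraph{The sequentially semiseparable representation}
The SSS generators of~\cite{CDG05} and~\cite{EiGo05} cut the matrix along a grid and
express each block as a product of small matrices. \cite{PSV23} show that over any
field they can be added and multiplied in $O(ns^{\omega-1})$ operations. Their
construction from a dense matrix takes $O(n^2s^{\omega-2})$ operations and expects a
bound on the order as part of the input. Over the real and complex numbers, inversion
in time linear in $n$ is classical; see~\cite{DV98}.

\paragraph{The Bruhat representation}
The Bruhat generator of~\cite{Per16} and~\cite{PS18} depends on no grid. It is built on
the rank profile matrix, and displays the rank of every maximal off-diagonal block.
The central result of~\cite{PS18} is that the orders and this generator can be
computed in $O(n^2s^{\omega-2})$ operations. The same cost is obtained there for a
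product, and the paper ends on the problem of lowering it to $O(ns^{\omega-1})$.
\cite{Per16} also asks whether randomization can bring the construction down to
about $n^2+s^\omega$ operations.

The best later bounds that we know are those of~\cite{PSV23}. They add two Bruhat
generators in $O(ns^{\omega-1}\log\frac ns)$ operations, and give a Monte Carlo construction in
$O(s|\mat M|+ns^{\omega-1}\log\frac ns)$ operations for a matrix with $|\mat M|$ non-zero
entries. They note that the sum and the product remain super-linear in $n$ in this
format.

\paragraph{Context and motivation}
For a single matrix $\mat B$ of rank $r$, randomization separates the cost of reading
from the cost of eliminating. \cite{CKL13} find $r$ independent columns in
$\SO(|\mat B|+r^\omega)$ operations, and \cite{SY15} obtain a similar bound for rank
profiles. In numerical linear algebra, \cite{Mar11} builds hierarchically
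semiseparable generators from $O(s)$ products with random vectors and from selected
rows and columns, and \cite{YGMBL23} use sparse random vectors for that purpose.

A quasiseparable matrix poses $n/s$ overlapping rank problems at once. The known
constructions of the Bruhat generator treat them by a recursion of depth
$\log\frac ns$ and update Schur complements at every level. A faster rank computation
does not remove these updates. Our aim is to do without them, and to use each input
entry a constant number of times on average.

\paragraph{Contribution}
We prove that Gaussian elimination with lexicographic pivoting is local on a
quasiseparable matrix. Any $s$ consecutive rows of the left factor of the generator
appear in the elimination of one submatrix of dimension $O(s)$, which we call a
window, and the same holds for the columns of the right factor. It then remains to
locate the windows. This leads to the following results, where we count field
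operations and operations on words of $O(\log n)$ bits.
\begin{enumerate}
\item Over any field, and with no knowledge of $s$, the orders and a Compact Bruhat
generator are computed in expected time $O(|\mat M|+ns^{\omega-1})$, with error
probability at most $n^{-c}$ for any fixed $c$ (Theorem~\ref{th:main}). On dense
matrices this gains a factor $\min(s^{\omega-2},n/s)$.
\item If a bound $t\geq s$ is given, they are computed deterministically in time
$\SO(|\mat M|+nt^{\omega-1})$ (Theorem~\ref{th:det}).
\item The sum, the product, and the inverse of any non-singular matrix are computed
in Compact Bruhat representation in deterministic time $O(ns^{\omega-1})$
(Theorem~\ref{th:arith}). This solves the problem of~\cite{PS18}.
\item Over an infinite field, the term $ns^{\omega-1}$ in the construction of the
generator is optimal up to the choice of $\omega$ (Theorem~\ref{th:lower}). There, the
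cost asked for by~\cite{Per16} is attainable for every feasible $\omega$ if and only
if the exponent of matrix multiplication is $2$ (Corollary~\ref{cor:pernet}).
\end{enumerate}
Table~\ref{tab:contrib} sets these bounds beside the earlier ones. We do not improve
on $O(n^2s^{\omega-2})$ for a construction that is deterministic and is also given no
bound on $s$; the end of Section~\ref{sec:lower} explains the obstacle.

\begin{table}[htbp]
\centering\small
\begin{tabular}{llll}
\toprule
 & Pernet, Storjohann & Pernet, Signargout, Villard & This paper\\
\midrule
From dense & $O(n^2s^{\omega-2})$ & $O(n^2s^{\omega-2})$ & $O(n^2+ns^{\omega-1})$ $^*$\\
From sparse & & $O(s|\mat M|+ns^{\omega-1}\log\frac ns)$ $^*$ & $O(|\mat M|+ns^{\omega-1})$ $^*$\\
 & & & $\SO(|\mat M|+nt^{\omega-1})$ $^\dagger$\\
Sum & & $O(ns^{\omega-1}\log\frac ns)$ & $O(ns^{\omega-1})$\\
Product & $O(n^2s^{\omega-2})$ & & $O(ns^{\omega-1})$\\
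Inverse & $O(ns^{\omega-1}\log^2\frac ns)$ $^\ddagger$ & & $O(ns^{\omega-1})$\\
\bottomrule
\end{tabular}
\caption{Costs for the Bruhat representation. $^*$Monte Carlo. $^\dagger$Deterministic,
given $t\geq s$. $^\ddagger$In the larger Recursive Rank Revealing representation, for
matrices with non-zero leading principal minors.}\label{tab:contrib}
\end{table}

\paragraph{Outline}
Section~\ref{sec:prelim} fixes the model and recalls the Bruhat generator.
Section~\ref{sec:windows} proves the locality property. The windows are located from
the entries of the matrix in Section~\ref{sec:entries}, and from an SSS generator in
Section~\ref{sec:arith}, which yields the arithmetic operations.
Section~\ref{sec:lower} proves the lower bound.

\paragraph{Notations}
We write $(a,b]$ for $\{a+1,\dots,b\}$ and $\mat B_{\I,\J}$ for the submatrix of $\mat B$ on
rows $\I$ and columns $\J$. A submatrix keeps the row and column labels of the matrix
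it comes from. The identity and the anti-identity are $\mat I$ and $\mat J$. The
notation $\SO$ hides factors polynomial in $\log n$. We assume $n\geq 2$, and $s$ stands
for $\max(s,1)$ in cost bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Model of computation}

We fix $2<\omega\leq3$ such that a bilinear algorithm multiplies $m\times m$ matrices over
$\K$, hence over its extensions, in $O(m^\omega)$ operations. Arithmetic operations and
zero tests in $\K$ have unit cost. So do memory accesses, arithmetic on integers of
$O(\log n)$ bits and, in randomized algorithms, uniform draws of such integers.
Distinct integers of this size, less than $|\K|$, can be converted into distinct
elements of $\K$ at unit cost. If $\K$ is finite, its cardinality is known, and when it
is polynomial in $n$ the inverse conversion has unit cost too. An input matrix is
given by the list of its non-zero entries.

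\subsection{Rank profiles}

The row rank profile $\RRP(\mat B)$ is the set of indices of those rows of $\mat B$ that
are not in the span of the preceding rows. The column rank profile $\CRP(\mat B)$ is
defined likewise. We will use the following facts, and their transposes, which are
immediate from the definition.
\begin{description}
\item[(P1)] $\RRP(\mat B\mat Y)\subseteq\RRP(\mat B)$, with equality if
$\rank(\mat B\mat Y)=\rank(\mat B)$.
\item[(P2)] Deleting rows outside $\RRP(\mat B)$ does not change the row rank profile.
\end{description}

The rank profile matrix of $\mat B$ is the unique $\{0,1\}$-matrix, with at most one $1$
in each row and column, whose leading submatrices have the same ranks as those of
$\mat B$. The positions $p=(i_p,j_p)$ of its ones are the \emph{pivots} of $\mat B$. The rank
profiles of a leading submatrix are the rows and the columns of the pivots it
contains. The pivots of an $m\times m'$ matrix of rank at most $r$, with $r\geq1$, are found in
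$O(mm'r^{\omega-2})$ operations~\citep{DPS17}. In dimension $m$, kernels, inverses and
the LU decomposition of a matrix with non-zero leading principal minors cost
$O(m^\omega)$~\citep{BH74,DPS17}.

We also need Wedderburn's rank reduction formula.

\begin{lemma}\label{lem:wedderburn}
Let $\mat G=\mat X\mat B\mat Y$ be non-singular of dimension $\rho$, and let
$\mat Z=\mat B-\mat B\mat Y\mat G^{-1}\mat X\mat B$. Then $\rank(\mat Z)=\rank(\mat B)-\rho$, and
for any row $u$ and column $v$,
\[
\det\begin{bmatrix}\mat G&\mat X\mat Bv\\ u\mat B\mat Y&u\mat Bv\end{bmatrix}
=\det(\mat G)\cdot u\mat Zv .
\]
\end{lemma}
\begin{proof}
The kernel of $\mat Z$ contains that of $\mat B$. It also contains the column space of
$\mat Y$, which has dimension $\rho$ and meets $\ker\mat B$ trivially. Hence the rank drops by
at least $\rho$. It drops by at most $\rank(\mat B-\mat Z)\leq\rho$. The determinant is given by
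the Schur complement formula.
\end{proof}

\subsection{Left triangular matrices and the Bruhat generator}\label{sec:bruhat}

For an $n\times n$ matrix $\mat B$, let $\Left(\mat B)$ be obtained by zeroing the entries
$(i,j)$ with $i+j>n$. A matrix $\mat A$ is left triangular if $\mat A=\Left(\mat A)$. For
such a matrix and $0\leq k\leq n$ we set
\[
\mat H_k=\mat A_{1..k,\,1..n-k},\qquad \I_k=\RRP(\mat H_k),\qquad \J_k=\CRP(\mat H_k),
\]
and we let $\Pi_k$ be the set of pivots of $\mat A$ lying in $\mat H_k$, that is, with
$i_p\leq k\leq n-j_p$. These sets are empty for $k=0$ and $k=n$. For $k'<k$,
\begin{equation}\label{eq:nested}
\I_k\subseteq\I_{k'}\cup(k',k],\qquad \J_{k'}\subseteq\J_k\cup(n-k,n-k'].
\end{equation}
The left order of $\mat A$ is $\max_k\rank(\mat H_k)=\max_k|\Pi_k|$. A running count gives it
in time $O(n)$ from the pivots with $i_p+j_p\leq n$.

A matrix $\mat M$ is determined by its diagonal and by the matrices $\Left(\mat J\mat M)$ and
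$\Left(\mat M\mat J)$, whose left orders are $r_L$ and $r_U$. A Bruhat generator of $\mat M$
consists of the diagonal and of a Bruhat generator for each of these two matrices, in
the following sense.

\begin{definition}[after \citealp{PS18}]\label{def:bruhat}
Let $\mat A$ be left triangular. Write $\mat A=\sum_pc_pe_p$, where $p$ runs over the pivots
of $\mat A$, the first non-zero entry of the column $c_p$ is a $1$ in row $i_p$, and the
first non-zero entry of the row $e_p$ is in column $j_p$. Form the matrix having $c_p$ as
column $j_p$, the rank profile matrix, and the matrix having $e_p$ as row $i_p$, with zeros
elsewhere. Their images $(\mathcal L,\mathcal R,\mathcal U)$ under $\Left$ are a Bruhat
generator of $\mat A$.
\end{definition}

\cite{PS18} take the $c_p$ and $e_p$ from a PLUQ decomposition revealing the rank profile
matrix. The generators that we output are of this kind. From the definition,
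\begin{equation}\label{eq:entry}
\mat A_{i,j}=\sum_{p\,:\;i_p\leq i,\ j_p\leq j}\mathcal L_{i,j_p}\,\mathcal U_{i_p,j}
\qquad\text{for } i+j\leq n.
\end{equation}
Row $k$ of $\mathcal L$ involves only pivots of $\Pi_k$, and so does column $n-k$ of
$\mathcal U$. The generator thus has $O(ns)$ coefficients.

The Compact Bruhat generator of~\cite{PS18} packs these coefficients in dense blocks.
The non-zero columns of $\mathcal L$ are sorted by leading row and cut in groups of $s$.
The first leading row $k$ of each group starts a band of rows. This band meets the
columns of its own group, and at most $s$ earlier columns, since their pivots are in
$\Pi_k$. It is stored as two blocks of $s$ columns and a list of indices, and
$\mathcal U^T$ is treated in the same way. Packing and unpacking take $O(ns)$ data
moves, so we no longer distinguish the two forms.

\subsection{Lexicographic elimination}

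We use a single pivoting strategy, which is one of those studied by~\cite{DPS17}.
Given any matrix $\mat B$, start with $\mat Z=\mat B$ and with three zero matrices
$\mathbf L(\mat B),\mathbf R(\mat B),\mathbf U(\mat B)$ of the same shape. Visit the positions
row by row, from left to right. At $(i,j)$, do nothing if $\mat Z_{i,j}=0$. Otherwise
perform a \emph{step}:
\[
c\leftarrow\mat Z_{*,j}/\mat Z_{i,j},\qquad e\leftarrow\mat Z_{i,*},\qquad
\mat Z\leftarrow\mat Z-ce,
\]
and record $c$ as column $j$ of $\mathbf L(\mat B)$, a $1$ at position $(i,j)$ of
$\mathbf R(\mat B)$, and $e$ as row $i$ of $\mathbf U(\mat B)$.

All the positions already visited are zero in $\mat Z$. Hence $c$ vanishes above row $i$
and $e$ vanishes to the left of column $j$. In all four matrices, a step at $(i,j)$
therefore changes only positions $(i',j')$ with $i'\geq i$ and $j'\geq j$. It makes row $i$
and column $j$ of $\mat Z$ zero, and they stay zero.

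\begin{lemma}\label{lem:lex}
The steps take place exactly at the pivots of $\mat B$, and their vectors $c$ and $e$ form
a PLUQ decomposition of $\mat B$. If both dimensions of $\mat B$ are at most $m$, the
matrices $\mathbf L(\mat B),\mathbf R(\mat B),\mathbf U(\mat B)$ can be computed in $O(m^\omega)$
operations.
\end{lemma}
\begin{proof}
We have $\mat B=\sum ce=\mat C\mat E$, where $\mat C$ and $\mat E$ collect the vectors in the
order of the steps. Only the steps located in a given leading submatrix contribute to
it. Their truncated columns $c$ have distinct leading positions, and so do their
truncated rows $e$. The rank of the submatrix is thus the number of these steps, which
proves the first claim.

Let $\I$ and $\J$ list the rows and the columns of the pivots, both in the order of the
steps, which is that of increasing rows. Then $\mat C_{\I,*}$ is unit lower triangular
and $\mat E_{*,\J}$ is upper triangular and non-singular, so $\mat C\mat E$ is a PLUQ
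decomposition. To compute it, first find the pivots. The unique LU decomposition of
$\mat B_{\I,\J}$ gives $\mat C_{\I,*}$ and $\mat E_{*,\J}$. Finally
$\mat C=\mat B_{*,\J}\mat E_{*,\J}^{-1}$ and $\mat E=\mat C_{\I,*}^{-1}\mat B_{\I,*}$.
\end{proof}

For a left triangular $\mat A$, the generator that we will compute is
\begin{equation}\label{eq:lexgen}
(\mathcal L,\mathcal R,\mathcal U)=
\bigl(\Left(\mathbf L(\mat A)),\ \Left(\mathbf R(\mat A)),\ \Left(\mathbf U(\mat A))\bigr).
\end{equation}

\section{Computing the generator window by window}\label{sec:windows}

Call a set $\Gamma$ of positions a \emph{staircase} if, with $(i,j)$, it contains all
$(i',j')$ such that $i'\leq i$ and $j'\leq j$.

\begin{lemma}\label{lem:local}
Let $\Gamma$ be a staircase, and suppose that all the pivots of $\mat A$ in $\Gamma$ belong to
$\I\times\J$. Then $\mathbf L,\mathbf R,\mathbf U$ take the same values for $\mat A$ and for
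$\mat A_{\I,\J}$ at every position of $\Gamma'=\Gamma\cap(\I\times\J)$.
\end{lemma}
\begin{proof}
Run the two eliminations side by side. We show by induction that, after each position
$(i,j)$, the working matrices and the recorded matrices agree on $\Gamma'$.

If $(i,j)\notin\Gamma$, a step of either elimination changes no position of $\Gamma$. If
$(i,j)\in\Gamma\setminus\Gamma'$, then $(i,j)$ is neither a pivot of $\mat A$ nor a position of
$\mat A_{\I,\J}$, and nothing happens. If $(i,j)\in\Gamma'$, both eliminations read the same
value $\mat Z_{i,j}$, so both or neither perform a step. The effect of this step at
$(i',j')\in\Gamma'$, with $i'\geq i$ and $j'\geq j$, is determined by $\mat Z_{i,j}$,
$\mat Z_{i',j}$ and $\mat Z_{i,j'}$. These three positions are in $\Gamma'$.
\end{proof}

\begin{definition}
Let $\mat A$ be left triangular and $0\leq a<b\leq n$. A \emph{window} of $\mat A$ for $(a,b]$ is
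a submatrix $\mat A_{\I,\J}$ with
\[
\I=\hat\I\cup(a,b],\qquad \J=\hat\J\cup(n-b,n-a],
\]
where $\I_a\subseteq\hat\I\subseteq(0,a]$ and $\J_b\subseteq\hat\J\subseteq(0,n-b]$.
\end{definition}

\begin{lemma}\label{lem:window}
Let $\mat B$ be a window of $\mat A$ for $(a,b]$.
\begin{enumerate}
\item For $a\leq k\leq b$, the submatrix $\mat B_k$ of $\mat B$ on the rows of label at most $k$
and the columns of label at most $n-k$ has rank profiles $\I_k$ and $\J_k$.
\item In the generator~\eqref{eq:lexgen}, the non-zero entries of $\mathcal L$ and $\mathcal R$
in rows $(a,b]$ are those of $\mathbf L(\mat B)$ and $\mathbf R(\mat B)$ in these rows whose labels
satisfy $i+j\leq n$. The same holds for $\mathcal U$ and $\mathbf U(\mat B)$ in columns
$(n-b,n-a]$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mat B=\mat A_{\I,\J}$, and consider the staircase
\[
\Gamma=\{(i,j):\ i\leq b,\ j\leq n-a,\ i+j\leq n\}.
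\]
Let $(i,j)\in\Gamma$ be a pivot of $\mat A$. If $i\leq a$, it lies in $\mat H_a$ and $i\in\I_a$;
otherwise $i\in(a,b]$. If $j\leq n-b$, it lies in $\mat H_b$ and $j\in\J_b$; otherwise
$j\in(n-b,n-a]$. Hence it belongs to $\I\times\J$, and Lemma~\ref{lem:local} applies.

All the positions of $\mat H_k$ are in $\Gamma$. So $\mat H_k$ and $\mat B_k$ have the same
pivots, which is the first claim.

Every position with $i\in(a,b]$ and $i+j\leq n$ is in $\Gamma$. If $\mathcal L$ or $\mathcal R$ is
non-zero there, then $\mat A$ has a pivot $(i_0,j)$ with $i_0\leq i$. This pivot is in $\Gamma$, so
$j\in\J$. Thus $\mathcal L$ and $\mathcal R$ vanish in these rows outside the columns $\J$, and
Lemma~\ref{lem:local} gives their values in the columns $\J$. In the same way, every
position with $j\in(n-b,n-a]$ and $i+j\leq n$ is in $\Gamma$, and $\mathcal U_{i,j}\neq0$ forces a
pivot $(i,j_0)\in\Gamma$, hence $i\in\I$.
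\end{proof}

For $1\leq t\leq n$, a \emph{$t$-grid} is a sequence $0=k_0<\dots<k_N=n$ with
$N=\lceil n/t\rceil$ and $k_l-k_{l-1}\leq t$. Its \emph{cells} are the intervals $(k_{l-1},k_l]$.

\begin{proposition}\label{prop:windows}
Suppose that a window of $\mat A$ of dimensions $O(t)$ is given for each cell of a $t$-grid.
Then the left order and a Bruhat generator of $\mat A$ can be computed deterministically
in $O(nt^{\omega-1})$ operations.
\end{proposition}
\begin{proof}
Apply Lemma~\ref{lem:lex} to each window, for a total of $O(Nt^\omega)$ operations. By
Lemma~\ref{lem:window} this provides every row of $\mathcal L$ and $\mathcal R$ and every column
of $\mathcal U$. The same lemma shows that the left order is $O(t)$, so packing takes
$O(nt)$ operations.
\end{proof}

\section{Computing the generator from the entries}\label{sec:entries}

In this section $\mat A$ is left triangular of left order $s$, and the grid is
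$k_l=\min(lt,n)$. By Proposition~\ref{prop:windows}, it is enough to find the sets $\I_k$
and $\J_k$ at the grid points. These sets do not change under an extension of $\K$. We may
therefore search for them over a larger field, and return to $\K$ to eliminate the
windows.

\subsection{A sparse sketch and its test}

Fix a finite set $S\subseteq\K$ and let $d=32t$. A \emph{sketch} is a matrix with $d$ rows
whose columns are independent random vectors $\alpha\varepsilon_f+\beta\varepsilon_g$. Here
$\varepsilon_1,\dots,\varepsilon_d$ is the canonical basis, and $f,g\in(0,d]$ and $\alpha,\beta\in S$
are uniform and independent. This is a variant of the compression of~\cite{CKL13},
and the first part of the next lemma follows their argument. The second part is a test
in the manner of~\cite{Fre79}.

\begin{lemma}\label{lem:sketch}
Let $\mat B$ be a fixed matrix. Let $\mat X$ and $\mat Y^T$ be sketches, and let the row $u$ and
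the column $v$ have uniform entries in $S$, all these being independent. Set
\[
\mat G=\mat X\mat B\mat Y,\qquad
\mat G^+=\begin{bmatrix}\mat X\\u\end{bmatrix}\mat B\begin{bmatrix}\mat Y&v\end{bmatrix}.
\]
\begin{enumerate}
\item If $\rank(\mat B)\leq t$ and $|S|\geq24t$, then
$\rank(\mat G)=\rank(\mat G^+)=\rank(\mat B)$ with probability at least $3/4$.
\item For any $\mat B$, the event $\rank(\mat G)=\rank(\mat G^+)<\rank(\mat B)$ has probability
at most $2/|S|$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $\mat B=\mat B'\mat B''$ with inner dimension $r=\rank(\mat B)\leq t$, and fix $r$
independent rows of $\mat B'$. The matching columns of $\mat X$ carry $r$ pairs $\{f,g\}$. By
Hall's theorem, these pairs have distinct representatives unless some $q\geq2$ of them
take fewer than $q$ values. This has probability at most
\[
\sum_{q=2}^{t}\binom tq\binom dq\Bigl(\frac qd\Bigr)^{2q}
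\leq\sum_{q\geq2}\Bigl(\frac{\mathrm e^2t}{d}\Bigr)^q\leq\sum_{q\geq2}4^{-q}=\frac1{12}.
\]
Suppose that the representatives exist. If their coefficients are set to $1$ and all the
other coefficients to $0$, the $r$ chosen rows appear in $\mat X\mat B'$. So some $r\times r$
minor of $\mat X\mat B'$ is a non-zero polynomial of degree at most $r$ in the coefficients.
By the Schwartz--Zippel lemma it vanishes with probability at most $1/24$. Hence
$\rank(\mat X\mat B')<r$ has probability at most $1/8$, and so does
$\rank(\mat B''\mat Y)<r$. Outside these two events $\mat G$ has rank $r$, and so has $\mat G^+$.

For the second claim, fix $\mat X$ and $\mat Y$ with $\rho=\rank(\mat G)<\rank(\mat B)$. Apply
Lemma~\ref{lem:wedderburn} to a non-singular $\rho\times\rho$ submatrix of $\mat G$. It gives
a matrix $\mat Z\neq\mat 0$ such that $\rank(\mat G^+)=\rho$ implies $u\mat Zv=0$. This is a non-trivial
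equation of degree $2$ in the entries of $u$ and $v$.
\end{proof}

\subsection{A randomized algorithm}

One pair of sketches is cheap to apply to all the $\mat H_k$ together, but it may fail at
a constant fraction of the grid points. Algorithm~\ref{alg:profiles} first finds out where it
has succeeded. It then computes the rank profiles at these points only, so that a
failure does not spread along the sweep. Each remaining gap is a window, which is
treated with new sketches.

In the algorithm, $\mat B_k$ is as in Lemma~\ref{lem:window}, and $\mat X_k,u_k,\mat Y_k,v_k$ are
the parts of $\mat X,u,\mat Y,v$ that match its rows and columns. The first call is
\texttt{Profiles}$(0,n)$, with $\I_0=\J_n=\emptyset$.

\begin{algorithm}[htbp]
\caption{\texttt{Profiles}$(a,b)$}\label{alg:profiles}
\begin{algorithmic}[1]
\Require grid points $a<b$, and the sets $\I_a$ and $\J_b$
\Ensure $\I_k$ and $\J_k$ for all grid points $a<k<b$
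\State \textbf{if} $(a,b]$ is a cell \textbf{then return}
\State\label{st:extract} $\mat B\leftarrow$ the submatrix of $\mat A$ on rows $\I_a\cup(a,b]$ and
columns $\J_b\cup(n-b,n-a]$
\State Draw $\mat X,\mat Y,u,v$ for $\mat B$ as in Lemma~\ref{lem:sketch}
\For{each grid point $a<k<b$}\label{st:test}
  \State Form $\mat G_k$ and $\mat G_k^+$ from $\mat B_k,\mat X_k,\mat Y_k,u_k,v_k$
  \State \emph{Accept} $k$ if $\rank(\mat G_k)=\rank(\mat G_k^+)$
\EndFor
\State Let $a_1<\dots<a_m$ be the accepted points, $a_0=a$ and $a_{m+1}=b$
\For{$q=1,\dots,m$}\label{st:rows}
  \State $\I_{a_q}\leftarrow\RRP$ of the rows $\I_{a_{q-1}}\cup(a_{q-1},a_q]$ of
  $\mat B_{a_q}\mat Y_{a_q}$
\EndFor
\For{$q=m,\dots,1$}\label{st:cols}
  \State $\J_{a_q}\leftarrow\CRP$ of the columns $\J_{a_{q+1}}\cup(n-a_{q+1},n-a_q]$ of
  $\mat X_{a_q}\mat B_{a_q}$
\EndFor
\State \textbf{for} $q=0,\dots,m$ \textbf{do} \texttt{Profiles}$(a_q,a_{q+1})$
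\end{algorithmic}
\end{algorithm}

A call is \emph{proper} if $(a,b]$ is not a cell. An acceptance is \emph{false} if
$\rank(\mat G_k)<\rank(\mat B_k)$. Let $\nu(a,b)$ be the number of cells in $(a,b]$, and $z(a,b)$
the number of non-zero entries in the rows $(a,b]$ of $\mat A$. Beforehand, we sort the entries
of $\mat A$ by rows and store them in a dictionary with constant access time. This takes
expected time $O(n+|\mat A|)$~\citep{FKS84}.

\begin{lemma}\label{lem:profiles}
Algorithm~\ref{alg:profiles} has the following properties.
\begin{enumerate}
\item If no acceptance is false, all the sets it computes are correct.
\item A proper call costs $O(z(a,b)+\nu(a,b)t^\omega)$, not counting its recursive calls.
\item If $t\geq s$ and $|S|\geq24t$, the expected number of proper calls containing a given
cell is at most $2$.
\end{enumerate}
The last two properties do not assume that the computed sets are correct.
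\end{lemma}
\begin{proof}
1. Suppose that $\I_a$ and $\J_b$ are correct, so that $\mat B$ is a window. Let $k$ be
accepted. Since $\rank(\mat G_k)=\rank(\mat B_k)$, the matrix $\mat B_k\mat Y_k$ has the rank of
$\mat B_k$. By (P1) and Lemma~\ref{lem:window}, its row rank profile is $\I_k$.
By~\eqref{eq:nested} and (P2), loop~\ref{st:rows} finds it. Loop~\ref{st:cols} is symmetric, and
the recursive calls receive correct sets.

2. Write $z=z(a,b)$ and $\nu=\nu(a,b)$. A computed set is a rank profile of a matrix of rank
at most $d$, so it always has at most $d$ elements. In step~\ref{st:extract} we scan the rows
$(a,b]$ of $\mat A$, and look up the at most $d(d+b-a)$ other positions. Thus $\mat B$ has
$O(z+\nu t^2)$ non-zero entries, and we list them by rows and by columns within this
time. There are $O(\nu t)$ random values to draw.

An entry $(i,j)$ of $\mat B$ belongs to $\mat B_k$ exactly when $i\leq k\leq n-j$. For all these
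$k$ it makes the same contribution to $\mat G_k^+$, on at most nine positions. We put the
entry in the buckets of the first and the last grid point concerned. Loop~\ref{st:test} then
maintains $\mat G_k^+$ for increasing $k$, adding each contribution at most once and
subtracting it at most once. The ranks cost $O(t^\omega)$ per point.

Consider iteration $q$ of loop~\ref{st:rows}, and let $\nu_q$ be the number of cells in
$(a_{q-1},a_q]$. The rows $(a_{q-1},a_q]$ of $\mat B_{a_q}\mat Y_{a_q}$, and the rows $\I_a$ if
$q=1$, are computed directly. This costs $O(d)$ per row and $O(1)$ per non-zero entry, and
happens at most once for each row of $\mat B$. For $q>1$, the rows $\I_{a_{q-1}}$ are obtained from
those of the previous iteration by subtracting the contribution of the columns
$(n-a_q,n-a_{q-1}]$. This takes $O(\nu_qt^2)$ look-ups and operations. The resulting matrix
is $O(\nu_qt)\times d$, and its rank profile costs $O(\nu_qt^\omega)$. As $\sum\nu_q\leq\nu$, the
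loop is within the bound, and so is loop~\ref{st:cols}.

3. Whatever sets a call receives, $\mat B_k$ is a submatrix of $\mat H_k$ and has rank at most
$t$. By Lemma~\ref{lem:sketch}, conditionally on the past, each grid point $a<k<b$ is accepted
with probability at least $3/4$. A cell of $(a,b]$ lies in exactly one of the recursive
calls. That call is not proper if each end of the cell is accepted or belongs to
$\{a,b\}$, which has probability at least $1/2$. So the cell lies in a proper call of depth
$j\geq0$ with probability at most $2^{-j}$.
\end{proof}

It remains to choose $t$. Doubling it from $1$ could read the input about $\log s$ times, so we
start from the value at which reading and eliminating have the same cost.

\begin{theorem}\label{th:main}
Let $\K$ be any field and $c$ a fixed positive integer. A randomized algorithm, given an
$n\times n$ matrix $\mat M$ of unknown order $s$, computes its quasiseparable orders and a
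Compact Bruhat generator in an expected number of
\[
O(|\mat M|+ns^{\omega-1})
\]
field and word operations. The output is correct with probability at least $1-n^{-c}$.
\end{theorem}
\begin{proof}
We treat each of the two left triangular matrices $\mat A$ of $\mat M$ in turn. Suppose
first that $\K$ contains a set $S$ of $512n^{c+1}$ elements. Let
\[
t_0=\max\bigl(1,\lceil(|\mat A|/n)^{1/(\omega-1)}\rceil\bigr)\leq n .
\]
For $t=t_0,2t_0,4t_0,\dots$, capped at $n$, we make a trial run of \texttt{Profiles}$(0,n)$. A
trial is abandoned just before the sum of the $\nu(a,b)$ over its proper calls would exceed
$32N$, or the sum of the $z(a,b)$ would exceed $32|\mat A|$. A trial with $t=n$ has no proper
call and always completes. After the first complete trial, we look up the windows of the
cells, which have dimensions at most $33t$, and apply Proposition~\ref{prop:windows}. A time-out
enforces the cost of this last stage in case the sets are wrong.

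\emph{Cost.} For $t\geq t_0$ we have $|\mat A|\leq nt^{\omega-1}$. By Lemma~\ref{lem:profiles}, a trial
therefore costs $O(nt^{\omega-1})$, the last stage included. If $t\geq s$, the two sums in an
uninterrupted run have expectations at most $2N$ and $2|\mat A|$. By Markov's inequality,
the trial is then abandoned with probability at most $1/8$. Let $t_*\leq\max(t_0,2s)$ be the
first value of the sequence that is at least $s$. The trials up to $t_*$ cost
$O(nt_*^{\omega-1})$ in total. The $j$-th trial after $t_*$ takes place with probability at most
$8^{-j}$ and costs $O(4^jnt_*^{\omega-1})$. The expected cost is thus
$O(nt_*^{\omega-1})=O(|\mat A|+ns^{\omega-1})$.

\emph{Error.} A trial makes at most $32N\leq64n/t$ acceptance tests, so there are at most
$128n$ tests in all. Conditionally on what precedes its call, each test gives a false
acceptance with probability at most $2/|S|$, whether or not $t\geq s$. By
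Lemma~\ref{lem:profiles}, the error probability is at most $256n/|S|=n^{-c}/2$ for each of the two
matrices.

\emph{Small fields.} If $|\K|<512n^{c+1}$, we run \texttt{Profiles} over a tower of quadratic
extensions of $\K$. Each irreducible quadratic polynomial is found by random search in
expected time polynomial in $\log n$~\citep[Chapter~14]{GG13}. As long as the current field
has at most $\sqrt n$ elements, we tabulate its operations before extending it. The
cardinality is squared at each stage, so the tables cost $O(n)$ in total. The first field
with more than $\sqrt n$ elements is either $\K$ or a quadratic extension of a tabulated
field. A number of further extensions that depends only on $c$ reaches $512n^{c+1}$
elements. An operation in the last field costs $O(1)$ field and word operations.
\end{proof}

\subsection{A deterministic algorithm}

When a bound $t\geq s$ is known, the random sketches can be replaced by a fixed family
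of Vandermonde matrices. Let $t\leq m\leq n$, and suppose that we have an element $\gamma$ of
multiplicative order at least $10n$, possibly infinite. Set $h=2t$ and
$\mu=\lceil4m/t\rceil$, so that $\mu h\leq10m$, and define
\[
\mat E_q=\bigl(\gamma^{(qh+i)j}\bigr)_{0\leq i<h,\ 0\leq j<m}\qquad(0\leq q<\mu).
\]
These are the rank condensers of~\cite{FS12}. Inequality~\eqref{eq:design} below is due
to~\cite{GK16}, and \cite{FG15} use it to preserve a constant fraction of the rank. We
reproduce its short proof.

\begin{lemma}\label{lem:condense}
If $\mat Z$ is $m\times m$ of rank $r\leq t$, then $\rank(\mat E_q\mat Z\mat E_q^T)\geq r/2$ for some $q$.
\end{lemma}
\begin{proof}
Assume $r\geq1$, and view the column space $V$ of $\mat Z$ as a space of polynomials of degree
less than $m$. Then $\mat E_q$ evaluates at $\gamma^{qh},\dots,\gamma^{qh+h-1}$. Let $\delta_q$ be the
dimension of $V\cap\ker\mat E_q$. For a basis $f_1,\dots,f_r$ of $V$, put
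\[
\Delta(x)=\det\bigl(f_j(\gamma^ix)\bigr)_{0\leq i<r,\ 1\leq j\leq r}.
\]
A change of basis multiplies $\Delta$ by a non-zero constant. For a monic basis with distinct
degrees $d_j$, the coefficient of $x^{d_1+\dots+d_r}$ is the Vandermonde determinant of the
distinct elements $\gamma^{d_j}$. Hence $\Delta\neq0$, and $\deg\Delta<rm$.

Now take a basis that starts with $\delta_q$ elements of $\ker\mat E_q$. Their columns vanish
at $x=\gamma^{qh+l}$ for $0\leq l\leq t$, so each of these points is a root of $\Delta$ of multiplicity
at least $\delta_q$. The points are distinct for distinct pairs $(q,l)$. Therefore
\begin{equation}\label{eq:design}
\sum_q\delta_q\leq rm/t .
\end{equation}
The same holds for the numbers $\delta'_q$ attached to the row space of $\mat Z$. So some $q$
satisfies $\delta_q+\delta'_q\leq2rm/(t\mu)\leq r/2$. Write $\mat Z=\mat Z'\mat Z''$ with inner
dimension $r$. The matrices $\mat E_q\mat Z'$ and $\mat Z''\mat E_q^T$ have ranks $r-\delta_q$ and
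$r-\delta_q'$, and by Sylvester's inequality their product has rank at least $r/2$.
\end{proof}

\begin{algorithm}[htbp]
\caption{\texttt{BoundedRankProfiles}}\label{alg:det}
\begin{algorithmic}[1]
\Require an $m\times m$ matrix $\mat B$ of rank at most $t$
\Ensure $\RRP(\mat B)$ and $\CRP(\mat B)$
\State $\mat C\leftarrow$ the $m\times0$ matrix; $\mat F\leftarrow$ the $0\times m$ matrix
\Comment{$\mat Z=\mat B-\mat C\mat F$ is never expanded}
\Loop
  \State\label{st:all} $\mat G_q\leftarrow\mat E_q\mat B\mat E_q^T-(\mat E_q\mat C)(\mat F\mat E_q^T)$
  for all $q$
  \State \textbf{if} all the $\mat G_q$ are zero \textbf{then return} $\RRP(\mat C)$, $\CRP(\mat F)$
  \State Choose $\mat G_q$ of largest rank, and a non-singular submatrix
  $\mat G=(\mat G_q)_{\I,\J}$ of this rank
  \State\label{st:append} Append the columns $(\mat Z\mat E_q^T)_{*,\J}\,\mat G^{-1}$ to $\mat C$, and the rows
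  $(\mat E_q\mat Z)_{\I,*}$ to $\mat F$
\EndLoop
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:det}
Algorithm~\ref{alg:det} is correct and uses $\SO(|\mat B|+mt^{\omega-1})$ operations.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:wedderburn}, step~\ref{st:append} lowers the rank of $\mat Z$ by exactly the
number of columns appended. By Lemma~\ref{lem:condense} this is at least half of the rank, and the
algorithm stops only when $\mat Z=\mat 0$. There are thus $O(\log(2t))$ iterations. At the end
$\mat B=\mat C\mat F$ with inner dimension $\rank(\mat B)$, and (P1) shows that the output is correct.

For the cost we use two consequences of fast polynomial arithmetic~\citep[Chapters 8--10]{GG13}.
First, a polynomial of degree $O(m)$ is evaluated at $O(m)$ points in $\SO(m)$ operations.
Second, a sum $\sum_{j=1}^z\alpha_j\beta_j^l$ is computed for $O(t)$ consecutive values of $l$ in
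$\SO(z+t)$ operations. Indeed, after scaling the $\alpha_j$ by the first powers needed, the values
are the first coefficients of the series $\sum_j\alpha_j/(1-\beta_jx)$, whose terms are added along a
binary tree.

Index $\mat B$ from $0$ and, as in~\cite{FS12}, group its entries by anti-diagonals:
\[
f_l(x)=\sum_kx^k\sum_{i+j=k}\mat B_{i,j}\gamma^{lj}\qquad(-h<l<h).
\]
One computation of power sums per anti-diagonal gives all the $f_l$ in $\SO(|\mat B|+mt)$
operations. Entry $(i,j)$ of $\mat E_q\mat B\mat E_q^T$ is $f_{j-i}(\gamma^{qh+i})$. Hence $O(t)$
multipoint evaluations give these matrices for all $q$. Another $O(t)$ evaluations give all
the $\mat E_q\mat C$ and $\mat F\mat E_q^T$. The products of step~\ref{st:all} and the ranks cost
$O(\mu t^\omega)=O(mt^{\omega-1})$.

Step~\ref{st:append} involves a single $q$. One computation of power sums per row and per column of
$\mat B$ gives $\mat B\mat E_q^T$ and $\mat E_q\mat B$ in $\SO(|\mat B|+mt)$ operations. The remaining
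products cost $O(mt^{\omega-1})$.
\end{proof}

\begin{theorem}\label{th:det}
Let $\K$ be any field. Given an $n\times n$ matrix $\mat M$ and an integer $1\leq t\leq n$ known to be
at least its order, the exact quasiseparable orders and a Compact Bruhat generator of
$\mat M$ can be computed deterministically in $\SO(|\mat M|+nt^{\omega-1})$ operations.
\end{theorem}
\begin{proof}
We first obtain $\gamma$. Let $D=10n$. While the current field has at most $D$ elements, we
find by enumeration an element $\alpha$ not of the form $x^2+x$, and adjoin a root of
$x^2+x-\alpha$. Such an $\alpha$ exists because $0$ and $-1$ have the same image. This costs
$\SO(n)$ and gives an extension of degree $O(\log n)$.

Start from $\gamma=1$. While $\gamma$ has order $e<D$, search $D$ distinct non-zero elements for a
$\beta$ with $\beta^e\neq1$, and list the first $D$ powers of $\beta$. If its order is at least $D$, we
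take $\gamma=\beta$. Otherwise let $e'$ be this order, and write $\operatorname{lcm}(e,e')=e_1e_2$ with
coprime $e_1\mid e$ and $e_2\mid e'$. We replace $\gamma$ by $\gamma^{e/e_1}\beta^{e'/e_2}$, of order
$e_1e_2\geq2e$. There are $O(\log n)$ rounds, each of cost $\SO(n)$.

Now let $\mat A$ be one of the two left triangular matrices of $\mat M$. Its entries are
sorted and accessed by binary search. Suppose that $\I_a$ and $\J_b$ are known and that $(a,b]$
is not a cell, so that $b-a>t$. Let $k$ be a median grid point between $a$ and $b$. The matrix
$\mat B_k$ of Lemma~\ref{lem:window} has rank at most $t$. Its dimensions are at most
$m=\min(n,t+b-a)$, and it has $z(a,b)+O(t(b-a))$ non-zero entries at most. After padding it
with zeros, Algorithm~\ref{alg:det} gives $\I_k$ and $\J_k$ in
$\SO(z(a,b)+(b-a)t^{\omega-1})$ operations. We continue with $(a,k]$ and $(k,b]$.

Starting from $(0,n]$, this recursion has $O(\log n)$ levels, and the intervals of one level
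are disjoint. Its cost is $\SO(|\mat A|+nt^{\omega-1})$. Proposition~\ref{prop:windows} concludes.
\end{proof}

\section{Computing with Compact Bruhat representations}\label{sec:arith}

Arithmetic is simple on SSS generators, provided that they are allowed to be redundant.
What has been missing is a way back to the Bruhat generator in time $O(ns^{\omega-1})$. The
windows provide it. All the algorithms of this section are deterministic and work in
$\K$ itself.

\subsection{Conversions to and from SSS generators}

\begin{definition}
Cut $\mat M$ in blocks $\mat M^{(l,m)}$ along a $t$-grid. An SSS generator of width $w$ is a
family of matrices $\mat D_l,\mat U_l,\mat W_l,\mat V_l,\mat P_l,\mat R_l,\mat Q_l$, for $1\leq l\leq N$,
such that
\[
\mat M^{(l,m)}=\begin{cases}
\mat U_l\mat W_{l+1}\cdots\mat W_{m-1}\mat V_m&\text{if }l<m,\\
\mat D_l&\text{if }l=m,\\
\mat P_l\mat R_{l-1}\cdots\mat R_{m+1}\mat Q_m&\text{if }l>m.
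\end{cases}
\]
Here $\mat W_l$ is $w_{l-1}\times w_l$ and $\mat R_l$ is $w'_l\times w'_{l-1}$, with $w_l,w'_l\leq w$ and
$w_0=w'_0=w_N=w'_N=0$. No minimality is required.
\end{definition}

In both conversions it is enough to treat $\mat A=\Left(\mat M\mat J)$, which corresponds to
$\mat U_l,\mat W_l,\mat V_l$ and to the strictly upper parts of the $\mat D_l$. The other triangle is
the same case for $\mat J\mat M\mat J$ on the reversed grid. Block column $l$ of $\mat M$ becomes
the columns $(n-k_l,n-k_{l-1}]$ of $\mat M\mat J$, in reverse order.

\begin{proposition}\label{prop:toSSS}
From a Bruhat generator of a matrix of order at most $t$, an SSS generator of width $t$ on
any $t$-grid can be computed in $O(nt^{\omega-1})$ operations.
\end{proposition}
\begin{proof}
With $i\in(k_{l-1},k_l]$, $j\in(n-k_l,n-k_{l-1}]$, $p\in\Pi_{k_{l-1}}$ and $q\in\Pi_{k_l}$, define
\[
(\mat U_l)_{i,q}=\mathcal L_{i,j_q},\qquad
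(\mat W_l)_{p,q}=\begin{cases}1&\text{if }p=q,\\0&\text{otherwise,}\end{cases}\qquad
(\mat V_l\mat J)_{p,j}=\mathcal U_{i_p,j}.
\]
For $l<m$, entry $(i,j)$ of $\mat U_l\mat W_{l+1}\cdots\mat W_{m-1}\mat V_m\mat J$ is the sum of
$\mathcal L_{i,j_p}\mathcal U_{i_p,j}$ over $p\in\Pi_{k_l}\cap\dots\cap\Pi_{k_{m-1}}$. Every pivot
of~\eqref{eq:entry} is in this set, because $i_p\leq i\leq k_l$ and $j_p\leq j\leq n-k_{m-1}$. The other
pivots contribute zero. So the entry equals $\mat A_{i,j}$.

In block $(l,l)$, each pivot occurring in~\eqref{eq:entry} belongs to $\Pi_{k_{l-1}}$ or has its row
in $(k_{l-1},k_l]$. There are at most $2t$ of them, so one product of cost $O(t^\omega)$ gives the
strictly upper part of $\mat D_l$.
\end{proof}

In particular, Theorems~\ref{th:main} and~\ref{th:det} also provide an SSS generator of width $s$
within the same costs.

\begin{theorem}\label{th:fromSSS}
From an SSS generator of $\mat M$ of width $O(t)$ on a $t$-grid, the quasiseparable orders and a
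Compact Bruhat generator of $\mat M$ can be computed in $O(nt^{\omega-1})$ operations.
\end{theorem}
\begin{proof}
We have $\mat H_{k_l}=\mat X_l\mat Y_l$, where $\mat X_0$ and $\mat Y_N$ are empty and
\[
\mat X_l=\begin{bmatrix}\mat X_{l-1}\mat W_l\\ \mat U_l\end{bmatrix},\qquad
\mat Y_{l-1}=\begin{bmatrix}\mat W_l\mat Y_l&\mat V_l\mat J\end{bmatrix}.
\]
By (P1), the sets $\hat\I_l=\RRP(\mat X_l)$ and $\hat\J_l=\CRP(\mat Y_l)$ contain $\I_{k_l}$ and
$\J_{k_l}$. They have $O(t)$ elements. Let $\hat{\mat X}_l$ consist of the rows $\hat\I_l$ of $\mat X_l$,
and $\hat{\mat Y}_l$ of the columns $\hat\J_l$ of $\mat Y_l$.

By (P1) again, $\hat\I_l\subseteq\hat\I_{l-1}\cup(k_{l-1},k_l]$. By (P2), we obtain $\hat\I_l$ and
$\hat{\mat X}_l$ from the row rank profile of the matrix made of $\hat{\mat X}_{l-1}\mat W_l$ above
$\mat U_l$. This costs $O(t^\omega)$ for each $l$. A sweep in the other direction gives the
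$\hat\J_l$ and $\hat{\mat Y}_l$. The window of the $l$-th cell defined by $\hat\I_{l-1}$ and $\hat\J_l$ is
\[
\begin{bmatrix}
\hat{\mat X}_{l-1}\mat W_l\hat{\mat Y}_l&\hat{\mat X}_{l-1}\mat V_l\mat J\\
\mat U_l\hat{\mat Y}_l&\Left(\mat D_l\mat J)
\end{bmatrix},
\]
where $\Left$ is taken in the dimension of $\mat D_l$. It costs $O(t^\omega)$, and
Proposition~\ref{prop:windows} applies.
\end{proof}

\subsection{Sum, product and inverse}

An SSS generator is classically read as a time-varying linear system with boundary
conditions~\citep{GoKa84,DV98,EiGo99}. Cut the vectors $x$ and $y$ along the grid, and consider
for $1\leq l\leq N$ the equations
\begin{equation}\label{eq:state}
g_l=\mat R_lg_{l-1}+\mat Q_lx_l,\quad
h_{l-1}=\mat W_lh_l+\mat V_lx_l,\quad
y_l=\mat P_lg_{l-1}+\mat D_lx_l+\mat U_lh_l .
\end{equation}
The vectors $g_0,h_0,g_N,h_N$ have dimension $0$. For each $x$ there is exactly one solution, and
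it has $y=\mat Mx$.

SSS generators of sums and products could be taken from~\cite{PSV23}. The next lemma, in
the same systems-theoretic spirit, also covers the inverse, over any field and with no
condition on the minors.

\begin{lemma}\label{lem:system}
Let $x_l,y_l$ $(1\leq l\leq N)$ and $z_l$ $(0\leq l\leq N)$ be vectors of dimension $O(t)$, with $z_0$
and $z_N$ of dimension $0$. For $1\leq l\leq N$, let $\Sigma_l$ be a system of $O(t)$ homogeneous linear
equations in $(z_{l-1},x_l,y_l,z_l)$. Suppose that for each $x$ the union of the $\Sigma_l$ has exactly
one solution $(y,z)$. Then an SSS generator of width $O(t)$ for the map $x\mapsto y$, with
possibly rectangular blocks, can be computed in $O(Nt^\omega)$ operations.
\end{lemma}
\begin{proof}
Let $\mathcal F_l$ be the space of the $z_l$ that extend to a solution of
$\Sigma_{l+1},\dots,\Sigma_N$ with $x_{l+1},\dots,x_N$ zero. Let $\mathcal G_l$ be the space of the $z_l$
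that extend to a solution of $\Sigma_1,\dots,\Sigma_l$ with $x_1,\dots,x_l$ zero. The space
$\mathcal F_{l-1}$ is a projection of the solution space of $\Sigma_l$ under the constraints $x_l=0$ and
$z_l\in\mathcal F_l$. So bases of all the $\mathcal F_l$ are found in one sweep, at cost $O(t^\omega)$ each,
and likewise for the $\mathcal G_l$. The maps below are written in these bases.

For $z_{l-1}\in\mathcal F_{l-1}$ and $x_l=0$, the system $\Sigma_l$ has a solution $(y_l,z_l)$ with
$z_l\in\mathcal F_l$. It is unique. Indeed, the difference of two solutions has $z_{l-1}=0$. It extends
by zero to the left, and to the right by the definition of $\mathcal F_l$. The result solves the
whole system for $x=0$, hence is zero. This defines linear maps
\[
y_l=\mat P_lz_{l-1},\qquad z_l=\mat R_lz_{l-1}.
\]
Symmetrically, $z_l\in\mathcal G_l$ and $x_l=0$ determine $y_l=\mat U_lz_l$ and
$z_{l-1}=\mat W_lz_l\in\mathcal G_{l-1}$.

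Now let $x$ vanish outside block $m$. The solution of the whole system has $z_l\in\mathcal G_l$ for
$l<m$ and $z_l\in\mathcal F_l$ for $l\geq m$. Conversely, any solution of $\Sigma_m$ with
$z_{m-1}\in\mathcal G_{m-1}$ and $z_m\in\mathcal F_m$ extends to the whole system. This local problem
therefore has exactly one solution, which we write
\[
z_{m-1}=\mat V_mx_m,\qquad y_m=\mat D_mx_m,\qquad z_m=\mat Q_mx_m .
\]
Propagating it gives $y_l=\mat P_l\mat R_{l-1}\cdots\mat R_{m+1}\mat Q_mx_m$ for $l>m$, and
$y_l=\mat U_l\mat W_{l+1}\cdots\mat W_{m-1}\mat V_mx_m$ for $l<m$. These matrices form an SSS
generator. Each of them is found by solving a linear system of dimensions $O(t)$ with $O(t)$
right-hand sides.
\end{proof}

\begin{theorem}\label{th:arith}
Let $\mat M$ and $\mat M'$ be $n\times n$ matrices of order at most $s$ over any field, given by
Compact Bruhat generators. In $O(ns^{\omega-1})$ operations, one can deterministically compute
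the exact quasiseparable orders and Compact Bruhat generators of $\mat M+\mat M'$, of
$\mat M\mat M'$ and, if $\mat M$ is non-singular, of $\mat M^{-1}$. In the last case, linear systems
in $\mat M$ with up to $s$ right-hand sides are solved within the same cost.
\end{theorem}
\begin{proof}
Let $t\geq1$ be the larger of the two orders, or $1$ if both are zero. Proposition~\ref{prop:toSSS} gives SSS generators of
$\mat M$ and $\mat M'$ on a common $t$-grid. We apply Lemma~\ref{lem:system}, with $z_l$ collecting the
vectors $g_l$ and $h_l$ of the systems~\eqref{eq:state} involved.

For the product, we join the systems for $y'=\mat M'x$ and $y=\mat My'$. For the sum, we join the
systems for $y'=\mat M'x$ and $y''=\mat Mx$ and the equations $y_l=y'_l+y''_l$. In both cases the
solution is unique for each $x$. The auxiliary vectors are treated as part of the output, and
their rows are deleted from the resulting $\mat P_l,\mat D_l,\mat U_l$. For the inverse, we exchange
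the roles of $x$ and $y$ in~\eqref{eq:state}: as $\mat M$ is non-singular, there is exactly one
solution for each $y$.

In each case we obtain an SSS generator of width $O(t)$, to which Theorem~\ref{th:fromSSS}
applies. To solve linear systems, we run the recurrences~\eqref{eq:state} of $\mat M^{-1}$ on the
block of right-hand sides.
\end{proof}

\section{A lower bound for the construction}\label{sec:lower}

The first term in the cost of Theorem~\ref{th:main} is the size of the input. To account for the
second, we place many copies of the classical reduction from matrix multiplication to LU
decomposition along the anti-diagonal.

Let $\K$ be infinite, and let $\omega_\K$ be the infimum of the feasible exponents over $\K$. In our
model an algorithm is algebraic: it accesses field elements only through arithmetic
operations and zero tests. We use two classical results; see~\citet[Chapters 7, 14 and 15]{BCS97}.
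\begin{itemize}
\item A bilinear map over an infinite field that is computed by a straight-line program with $T$
operations, divisions allowed, has tensor rank at most $2T$~\citep{Str73}.
\item For $h\geq2$, the map formed by $p$ independent products of $h\times h$ matrices has tensor
rank at least $ph^{\omega_\K}$. This is a case of the asymptotic sum inequality of~\cite{Sch81}.
\end{itemize}

\begin{theorem}\label{th:lower}
Let $\K$ be infinite and $8\leq s\leq n/2$. Consider an algebraic algorithm, possibly randomized and
possibly given $s$. Suppose that, on every $n\times n$ left triangular matrix of left order at most
$s$, it returns a Bruhat generator with probability at least $2/3$ and has expected cost at most $T$.
Then $T=\Omega(ns^{\omega_\K-1})$.
\end{theorem}
\begin{proof}
Let $h=\lfloor s/4\rfloor\geq2$ and $p=\lfloor n/(3h)\rfloor-1$. Then $p\geq1$ and $p=\Omega(n/s)$. For
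$1\leq l\leq p$, take $h\times h$ matrices $\mat X_l,\mat Y_l$ and form
\begin{equation}\label{eq:gadget}
\mat Z_l=\begin{bmatrix}\mat I&\mat 0&\mat Y_l\\ \mat X_l&\mat I&\mat 0\end{bmatrix}
=\begin{bmatrix}\mat I&\mat 0\\ \mat X_l&\mat I\end{bmatrix}
\begin{bmatrix}\mat I&\mat 0&\mat Y_l\\ \mat 0&\mat I&-\mat X_l\mat Y_l\end{bmatrix}.
\end{equation}
Let $\mat A$ contain $\mat Z_l$ in rows $(3hl-2h,3hl]$ and columns $(n-3hl-3h,n-3hl]$, and be zero
elsewhere. It is left triangular. The submatrix $\mat H_k$ meets $\mat Z_l$ only if
$3hl-2h<k<3hl+3h$, which holds for at most two values of $l$. The left order of $\mat A$ is thus at
most $4h\leq s$.

The submatrix $\mat H_{3hl}$ contains $\mat Z_l$ and no other non-zero entry. Its pivots are the $2h$
diagonal positions of $\mat Z_l$. By Definition~\ref{def:bruhat} and~\eqref{eq:entry}, any Bruhat
generator of $\mat A$ restricts on this block to an LU decomposition of $\mat Z_l$ with a unit lower
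triangular factor. That decomposition is unique, so it is~\eqref{eq:gadget}. Hence $\mathcal U$ contains
all the matrices $-\mat X_l\mat Y_l$, at fixed positions.

Stop the algorithm after $3T$ operations. It still succeeds with probability at least $1/3$ on each of
these inputs. Fixing its random draws in all possible ways gives finitely many finite
computation trees. The generic path of a tree is the one followed when the entries of the $\mat X_l$
and $\mat Y_l$ are indeterminates. Since $\K$ is infinite, we can give these entries non-zero values
such that
\begin{itemize}
\item every tree follows its generic path, and
\item every output of a generic path that is wrong as a rational function is also wrong in value.
\end{itemize}
Indeed, these conditions exclude only the zeros of finitely many non-zero polynomials. Some
tree succeeds on this input. Its generic path is then a straight-line program of length at most
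$3T$ for the $p$ products $-\mat X_l\mat Y_l$. The two results above give $6T\geq ph^{\omega_\K}$.
\end{proof}

\begin{corollary}\label{cor:pernet}
Let $\K$ be infinite. A Monte Carlo construction of Bruhat generators in $\SO(n^2+s^\omega)$
operations exists for every feasible $\omega$ if and only if $\omega_\K=2$.
\end{corollary}
\begin{proof}
If $\omega_\K=2$, then $1+\omega/2>2$ is feasible. With this exponent, Theorem~\ref{th:main} gives
$O(n^2+ns^{\omega/2})=O(n^2+s^\omega)$. If $\omega_\K>2$, choose $\omega\leq 3$ with
$\omega_\K<\omega<\frac32\omega_\K-1$, and let $s=\lfloor n^{2/\omega_\K}\rfloor$. The proposed cost is then
$\SO(n^{2\omega/\omega_\K})$. Theorem~\ref{th:lower} requires $\Omega(n^{3-2/\omega_\K})$, and this exponent is
larger.
\end{proof}

Theorem~\ref{th:main} uses randomness, and Theorem~\ref{th:det} uses a bound on the order which it does
not verify. Removing both would have a consequence for another problem. For $\mat X$ and $\mat Y^T$
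of dimensions $m\times s$ with $s\leq m$, the matrix
$\left[\begin{smallmatrix}\mat I&\mat Y\\ \mat X&\mat Z\end{smallmatrix}\right]$ has rank $s$ exactly when
$\mat Z=\mat X\mat Y$. Placed in the top left corner of a zero matrix of twice its dimension, it gives a
left triangular matrix whose left order is this rank. A deterministic algorithm finding an
unknown order within the cost of Theorem~\ref{th:main} would therefore, when run with a time-out, verify
such a product in $O(m^2+ms^{\omega-1})$ operations. We do not know how to derandomize the test
of~\cite{Fre79} within this cost.

{\small
\begin{thebibliography}{99}

\bibitem[{Bunch and Hopcroft(1974)}]{BH74}
Bunch, J.~R., Hopcroft, J.~E., 1974. Triangular factorization and inversion by fast matrix
multiplication. Mathematics of Computation 28, 231--236.

\bibitem[{B\"urgisser et~al.(1997)}]{BCS97}
B\"urgisser, P., Clausen, M., Shokrollahi, M.~A., 1997. Algebraic Complexity Theory. Springer.

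\bibitem[{Chandrasekaran et~al.(2005)}]{CDG05}
Chandrasekaran, S., Dewilde, P., Gu, M., Pals, T., Sun, X., van~der Veen, A.-J., White, D., 2005.
Some fast algorithms for sequentially semiseparable representations. SIAM J. Matrix Anal.
Appl. 27~(2), 341--364.

\bibitem[{Cheung et~al.(2013)}]{CKL13}
Cheung, H.~Y., Kwok, T.~C., Lau, L.~C., 2013. Fast matrix rank algorithms and applications.
J. ACM 60~(5), article 31. arXiv:1203.6705.

\bibitem[{Dewilde and van~der Veen(1998)}]{DV98}
Dewilde, P., van~der Veen, A.-J., 1998. Time-Varying Systems and Computations. Kluwer.

\bibitem[{Dumas et~al.(2017)}]{DPS17}
Dumas, J.-G., Pernet, C., Sultan, Z., 2017. Fast computation of the rank profile matrix and the
generalized Bruhat decomposition. J. Symbolic Comput. 83, 187--210.

\bibitem[{Eidelman and Gohberg(1999)}]{EiGo99}
Eidelman, Y., Gohberg, I., 1999. On a new class of structured matrices. Integral Equations and
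Operator Theory 34~(3), 293--324.

\bibitem[{Eidelman and Gohberg(2005)}]{EiGo05}
Eidelman, Y., Gohberg, I., 2005. On generators of quasiseparable finite block matrices. Calcolo
42, 187--214.

\bibitem[{Forbes and Guruswami(2015)}]{FG15}
Forbes, M.~A., Guruswami, V., 2015. Dimension expanders via rank condensers. In: Proc.
APPROX/RANDOM'15. arXiv:1411.7455.

\bibitem[{Forbes and Shpilka(2012)}]{FS12}
Forbes, M.~A., Shpilka, A., 2012. On identity testing of tensors, low-rank recovery and
compressed sensing. In: Proc. STOC'12. ACM.

\bibitem[{Fredman et~al.(1984)}]{FKS84}
Fredman, M.~L., Koml\'os, J., Szemer\'edi, E., 1984. Storing a sparse table with $O(1)$ worst case
access time. J. ACM 31~(3), 538--544.

\bibitem[{Freivalds(1979)}]{Fre79}
Freivalds, R., 1979. Fast probabilistic algorithms. In: Proc. MFCS'79. LNCS 74, Springer, pp.
57--69.

\bibitem[{von~zur Gathen and Gerhard(2013)}]{GG13}
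von~zur Gathen, J., Gerhard, J., 2013. Modern Computer Algebra, 3rd Edition. Cambridge
University Press.

\bibitem[{Gohberg and Kaashoek(1984)}]{GoKa84}
Gohberg, I., Kaashoek, M.~A., 1984. Time varying linear systems with boundary conditions and
integral operators, I. Integral Equations and Operator Theory 7, 325--391.

\bibitem[{Guruswami and Kopparty(2016)}]{GK16}
Guruswami, V., Kopparty, S., 2016. Explicit subspace designs. Combinatorica 36~(2), 161--185.

\bibitem[{Martinsson(2011)}]{Mar11}
Martinsson, P.-G., 2011. A fast randomized algorithm for computing a hierarchically
semiseparable representation of a matrix. SIAM J. Matrix Anal. Appl. 32~(4), 1251--1274.

\bibitem[{Pernet(2016)}]{Per16}
Pernet, C., 2016. Computing with quasiseparable matrices. In: Proc. ISSAC'16. ACM, pp. 389--396.
arXiv:1602.01246.

\bibitem[{Pernet et~al.(2023)}]{PSV23}
Pernet, C., Signargout, H., Villard, G., 2023. Exact computations with quasiseparable matrices.
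In: Proc. ISSAC'23. ACM. arXiv:2302.04515.

\bibitem[{Pernet and Storjohann(2018)}]{PS18}
Pernet, C., Storjohann, A., 2018. Time and space efficient generators for quasiseparable
matrices. J. Symbolic Comput. 85, 224--246. arXiv:1701.00396.

\bibitem[{Sch\"onhage(1981)}]{Sch81}
Sch\"onhage, A., 1981. Partial and total matrix multiplication. SIAM J. Comput. 10~(3), 434--455.

\bibitem[{Storjohann and Yang(2015)}]{SY15}
Storjohann, A., Yang, S., 2015. A relaxed algorithm for online matrix inversion. In: Proc.
ISSAC'15. ACM.

\bibitem[{Strassen(1973)}]{Str73}
Strassen, V., 1973. Vermeidung von Divisionen. J. Reine Angew. Math. 264, 184--202.

\bibitem[{Yaniv et~al.(2023)}]{YGMBL23}
Yaniv, Y., Ghysels, P., Malik, O.~A., Boateng, H.~A., Li, X.~S., 2023. Construction of
hierarchically semi-separable matrix representation using adaptive Johnson--Lindenstrauss
sketching. arXiv:2302.01977.

\end{thebibliography}
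}
\end{document}
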